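# Non-asymptotic calibration by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vovk's inequality for the calibration and resolution of the K29\* forecasting algorithm. The algorithm turns out to give positive probability only to observations that maximize its accumulated error. Its worst-case squared error is therefore equal to its expected squared error, which grows on each round by a variance. Since a maximum is never below a mean, the same calculation shows that the inequality is tight.

## 1 Introduction

This note is about forecasting a sequence of binary observations whose source is arbitrary. One player, Forecaster, gives a probability for each observation, and another player, Reality, then chooses the observation. Foster and Vohra [5] discovered that a randomizing Forecaster can be asymptotically well calibrated however Reality plays. Vovk [8] proved an explicit and tight inequality for a deterministic algorithm, K29\*, that covers both calibration and resolution after any number of rounds. Our aim is to simplify the proof of that inequality (Theorem 1 below), keeping the same algorithm, assumptions and bound.

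The proof in [8], repeated for a more general protocol in [9], uses defensive forecasting [13]. A third player bets against the forecasts, his capital is shown not to grow, and the double sum expressing the capital is rearranged into the inequality. Later work extends K29\* to discontinuous kernels [2] and relates defensive forecasting to on-line learning [3]. The shortest analysis in this area that we know is the induction of Perdomo and Recht [7], in the tradition of Blackwell [1] and of forecast hedging [4]. It treats the related K29 algorithm and gives a different bound. We compare these arguments with ours in §4.

Our proof looks at the two values that the accumulated error can take after the next observation. The function whose root K29\* seeks is half the difference of their squared norms. Once this is noticed, the theorem reduces to the formula for the variance of a coin toss.

The ingredients have precedents. The idea that a suitable forecast makes every observation no worse than the average one is due to Levin [6] and Takemura (see [12], Lemma 1). Balancing two norms is the rule behind Vovk's BBK29 algorithm for Banach spaces ([11], §5), whose guarantee is stated in terms of a uniform bound on the features rather than the variances. The two values of the error also appear in [8] itself, in the geometric proof of tightness, where the balanced case is computed by Pythagoras's theorem. Our contribution is to read K29\* in this way and to obtain both the exact upper bound and its tightness from one average. None of the results just cited is used in the proofs.

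## 2 The algorithm and its error

The players move as follows, each seeing all earlier moves. Here $\mathbf X$ is an arbitrary set of data.

> FOR $n=1,2,\ldots$:
> - Reality I chooses a datum $x_n\in\mathbf X$.
> - Forecaster chooses a forecast $p_n\in[0,1]$.
> - Reality II chooses an observation $y_n\in\{0,1\}$.

Let $\Phi:[0,1]\times\mathbf X\to\mathcal H$ be a mapping into a real Hilbert space (the *feature mapping*), and let
$$
\mathbf K(a,b):=\langle\Phi(a),\Phi(b)\rangle \tag{1}
$$
be its *kernel*. The algorithm of [8] is the following.

> **K29\* algorithm** with parameter $\mathbf K$
>
> On round $n$, having seen $x_n$, form the function
> $$S_n(p):=\sum_{i=1}^{n-1}\mathbf K((p,x_n),(p_i,x_i))(y_i-p_i)+\tfrac12\mathbf K((p,x_n),(p,x_n))(1-2p).$$
> - If $S_n(0)$ and $S_n(1)$ are both positive, forecast $p_n:=1$.
> - If they are both negative, forecast $p_n:=0$.
> - Otherwise, let $p_n$ be any root of $S_n$ in $[0,1]$.

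When $\Phi$ is continuous in $p$, so is $S_n$, and the root exists by the intermediate value theorem.

The *accumulated error* after $N$ rounds is the vector
$$
R_N:=\sum_{n=1}^N(y_n-p_n)\Phi(p_n,x_n),\qquad R_0:=0.
$$

**Theorem 1** (Vovk [8], Theorem 1). *Suppose $\Phi$ is continuous in its first argument and $\mathbf K$ is given by (1). However Reality plays, the forecasts of K29\* with parameter $\mathbf K$ satisfy*
$$
\|R_N\|^2\le\sum_{n=1}^N p_n(1-p_n)\|\Phi(p_n,x_n)\|^2,\qquad N=1,2,\ldots. \tag{2}
$$

**Proof.** Fix $n$ and write $p:=p_n$ and $\phi:=\Phi(p_n,x_n)$. According as $y_n$ is $1$ or $0$, the vector $R_n$ is
$$
A:=R_{n-1}+(1-p)\phi\qquad\text{or}\qquad D:=R_{n-1}-p\phi .
$$
Factoring the difference of squares gives
$$
\|A\|^2-\|D\|^2=\langle\phi,\;2R_{n-1}+(1-2p)\phi\rangle=2S_n(p). \tag{3}
$$
So the three cases of the algorithm say: $A$ is longer and $p=1$; or $D$ is longer and $p=0$; or the lengths are equal. In each case,
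$$
\|R_n\|^2\le\max\bigl(\|A\|^2,\|D\|^2\bigr)=p\|A\|^2+(1-p)\|D\|^2 . \tag{4}
$$
In this average the cross terms $\pm2p(1-p)\langle R_{n-1},\phi\rangle$ cancel, leaving
$$
p\|A\|^2+(1-p)\|D\|^2=\|R_{n-1}\|^2+p(1-p)\|\phi\|^2 . \tag{5}
$$
Combine (4) with (5) and sum over $n=1,\ldots,N$. ∎

In particular, if $\|\Phi\|\le c$ everywhere, then $\|R_N\|\le\frac c2\sqrt N$. The proof also shows that (2) is an equality as long as all forecasts lie strictly between $0$ and $1$, since then $\|A\|=\|D\|$ on every round.

## 3 The bound in RKHS

Let $\mathcal F$ be a reproducing kernel Hilbert space (RKHS) on $[0,1]\times\mathbf X$. This means that $\mathcal F$ is a Hilbert space of real functions in which every point $z$ has a representer $\mathbf K_z$, satisfying $f(z)=\langle\mathbf K_z,f\rangle$ for all $f\in\mathcal F$. Its kernel $\mathbf K(z,z'):=\langle\mathbf K_z,\mathbf K_{z'}\rangle$ is called *forecast-continuous* if $\mathbf K((p,x),(p',x'))$ is continuous in $(p,p')$ for all $x,x'$.

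The second main result of [8] follows from the first, by the same deduction as in that paper.

**Theorem 2** (Vovk [8], Theorem 2). *If the kernel $\mathbf K$ of $\mathcal F$ is forecast-continuous, the forecasts of K29\* with parameter $\mathbf K$ satisfy, for every $N$ and every $f\in\mathcal F$,*
$$
\left|\sum_{n=1}^N(y_n-p_n)f(p_n,x_n)\right|
\le\|f\|\sqrt{\sum_{n=1}^Np_n(1-p_n)\,\mathbf K((p_n,x_n),(p_n,x_n))}. \tag{6}
$$

**Proof.** Take $\Phi(p,x):=\mathbf K_{p,x}$. This mapping is continuous in $p$, because
$$
\|\mathbf K_{p,x}-\mathbf K_{q,x}\|^2=\mathbf K((p,x),(p,x))-2\mathbf K((p,x),(q,x))+\mathbf K((q,x),(q,x))
$$
tends to $0$ as $q\to p$. The left-hand side of (6) equals $|\langle R_N,f\rangle|\le\|f\|\,\|R_N\|$, and Theorem 1 applies. ∎

Functions $f$ concentrated near one value of $p$ make (6) a statement about calibration. Those concentrated near one value of $x$ make it a statement about resolution.

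## 4 Informal discussion

### Why the variance appears

If Reality drew $y_n$ at random, with probability $p_n$ of a $1$, then (5) would give the expected value of $\|R_n\|^2$. By (4), K29\* arranges that this coin toss is already her best way of increasing the error. This is the familiar situation of a mixed strategy supported on best replies.

Formula (3) also explains the term $\frac12\mathbf K((p,x_n),(p,x_n))(1-2p)$ in $S_n$, described in [8] as regularization. It is exactly the term that makes the sign of $S_n$ tell which observation would do more harm.

For example, let $\mathcal H=\mathbf X=\mathbb R$, $\Phi(p,x)=x$, $x_1=1$ and $x_2=2$. The first forecast is $1/2$, so $R_1=\pm1/2$. If $y_1=1$, then $S_2(p)=3-4p$ and $p_2=3/4$. The two possible values of $R_2$ are $A=1$ and $D=-1$, and either way $R_2^2=\frac14+\frac3{16}\cdot4$.

### Comparison with the earlier arguments

The proof in [8] has three components:

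1. a betting game, with a lemma that Forecaster can keep the bettor's capital from growing;
2. the symmetrization of a triangular double sum of kernel values;
3. the identity $(y-p)^2=p(1-p)+(1-2p)(y-p)$ for binary $y$, which matches the diagonal of that sum against the last term of $S_n$.

The induction in [7], §§3–4, dispenses with the game and the double sum. It expands $\|R_n\|^2$ and discards the cross term $2(y_n-p_n)\langle R_{n-1},\phi\rangle$, which K29 keeps non-positive. The result has $(y_n-p_n)^2$ in place of $p_n(1-p_n)$, and so gives $c\sqrt N$ instead of $\frac c2\sqrt N$. For K29\* the cross term cannot be discarded: in the example above it equals $1/2$ when $y_2=1$. Adapting that induction to Theorem 1 brings back the identity in item 3.

The proof in §2 needs neither the game, nor the double sum, nor that identity. It does no algebra with $y_n$, using only that $R_n$ is one of two points. Its two calculations are a difference of squares and a variance, and the second also proves tightness (§5), for which [8] has a separate argument involving plane geometry and compactness.

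All these proofs are elementary, and they are related: the excess of $\|R_n\|^2$ over the average (5) is twice the bettor's gain on round $n$. The saving comes from seeing that this excess is non-positive without computing it.

## 5 Tightness of the bounds

Identity (5) does not depend on how $p_n$ was chosen. It can therefore be used against any Forecaster.

**Theorem 3** (Vovk [8], Theorem 3). *For an arbitrary mapping $\Phi:[0,1]\times\mathbf X\to\mathcal H$, Reality II can ensure, against any play of the others, that*
$$
\|R_N\|^2\ge\sum_{n=1}^N p_n(1-p_n)\|\Phi(p_n,x_n)\|^2,\qquad N=1,2,\ldots.
$$

**Proof.** Let Reality II make $R_n$ the longer of $A$ and $D$, breaking ties arbitrarily. Then $\|R_n\|^2$ is at least the average (5). Sum over $n$. ∎

The tightness of (6) for a non-zero RKHS ([8], Theorem 4) follows on taking $\Phi(p,x):=\mathbf K_{p,x}$. If $R_N\ne0$, the function $f:=R_N$ satisfies
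$$
\sum_{n=1}^N(y_n-p_n)f(p_n,x_n)=\|f\|\,\|R_N\|,
$$
which by Theorem 3 is at least the right-hand side of (6). If $R_N=0$, both sides of (6) vanish for every $f$.

## Appendix: Observations in the unit interval

Defensive forecasting for bounded real observations is studied in [10]. Our argument covers $y_n\in[0,1]$ with no change to the algorithm, and the bound improves when the observations are not extreme.

In the notation of §2, we have $A=R_n+(1-y_n)\phi$ and $D=R_n-y_n\phi$. Identity (5), with $(R_n,y_n)$ in place of $(R_{n-1},p)$, gives
$$
\|R_n\|^2+y_n(1-y_n)\|\phi\|^2=y_n\|A\|^2+(1-y_n)\|D\|^2\le\max\bigl(\|A\|^2,\|D\|^2\bigr).
$$
The maximum is still $\|R_{n-1}\|^2+p_n(1-p_n)\|\phi\|^2$, by (4) and (5). Summing over $n$, we obtain
$$
\|R_N\|^2\le\sum_{n=1}^N\bigl(p_n(1-p_n)-y_n(1-y_n)\bigr)\|\Phi(p_n,x_n)\|^2 .
$$

## References

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6:1–8, 1956.

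[2] C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo and P. Tankala. From fairness to infinity: outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582, 2024.

[3] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[4] D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy* 129:3447–3490, 2021.

[5] D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika* 85:379–390, 1998.

[6] L. A. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady* 17:337–340, 1976.

[7] J. C. Perdomo and B. Recht. In defense of defensive forecasting. arXiv:2506.11848, 2025.

[8] V. Vovk. Non-asymptotic calibration and resolution. *Theoretical Computer Science* 387:77–89, 2007. arXiv:cs/0506004.

[9] V. Vovk. Competitive on-line learning with a convex loss function. arXiv:cs/0506041, 2005.

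[10] V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058, 2005.

[11] V. Vovk. Competing with wild prediction rules. arXiv:cs/0512059, 2005.

[12] V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.

[13] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. arXiv:cs/0505083, 2005.
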